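# Non-Expansive Functorial Euclidean Embeddings Collapse Closed Manifolds of Dimension at Least 20

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shiebler described manifold learning algorithms as functors from pseudometric spaces to loss functions. We ask whether the embeddings themselves can be functorial. We consider algorithms with Euclidean output, of unrestricted dimension, that send non-expansive bijections to non-expansive maps. We prove that if such an algorithm never increases a distance, then it maps every $\delta$-dense sample of a closed connected Riemannian manifold $M$ of dimension at least 20 to a set of diameter at most $C_M\delta$. The whole manifold shrinks to the sampling resolution, as it does under single linkage. This statement fails in dimensions 1 and 2. In dimensions 3 to 19 we prove it when the induced maps are affine contractions, and the general case remains open. For scale-equivariant functorial algorithms, with no bound on expansion, we prove polynomial distortion on dyadic grids in flat tori of every dimension $k\ge2$.

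## 1 Introduction

Suppose a finite set $X$ has been sampled from a manifold, and an algorithm must turn the distances on $X$ into Euclidean coordinates. Two requirements are natural:

- **Functoriality:** The order of the points is irrelevant, and shrinking some input distances never enlarges an output distance.
- **Faithfulness:** Points on opposite sides of the manifold end up much farther apart than neighboring sample points.

Each is easy to satisfy alone. In this paper we show that they conflict in high dimension, for algorithms that never increase a distance.

### 1.1 Functoriality

Let $\mathbf{PMet}$ be the category of finite pseudometric spaces and non-expansive maps. Shiebler [13] ranks manifold learning algorithms by the subcategory over which they are functorial. The levels are $\mathbf{PMet}_{isom}$, $\mathbf{PMet}_{bij}$, $\mathbf{PMet}_{inj}$ and $\mathbf{PMet}_{sur}$, whose morphisms are respectively the isometries and the non-expansive bijections, injections and surjections.

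His functors take values in optimization objectives. In the clustering theory that he builds on [3, 5], it is the output of the algorithm that is functorial. We study this output-level notion for embeddings. We assume functoriality only over $\mathbf{PMet}_{bij}$, so our negative results apply at every level of the hierarchy except $\mathbf{PMet}_{isom}$.

### 1.2 Summary of Contributions

In Section 2 we define embedding functors and give examples. One example shows that the collapse described below need not occur in dimensions 1 and 2.

In Section 3 we state the main result, Theorem 1. On a $\delta$-dense sample of a closed connected manifold of dimension at least 20, every non-expansive $\mathbf{PMet}_{bij}$-embedding functor has output diameter $O(\delta)$. We deduce this from a statement about graphs. The same statement shows that correlations which increase as edges are added have long-range order on a finite-range lattice in $\mathbb Z^{20}$, once the correlation across a single edge is close enough to 1. We also show that for affine functors the collapse begins in dimension 3.

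In Section 4 we replace non-expansiveness by scale equivariance. On the $k$-dimensional discrete torus of side $L$, with $k\geq2$ and $L$ a power of two, the distortion is then at least $c_kL^{(k-1)/(k+8)}$.

Complete proofs are in the Appendix.

### 1.3 Related Work

Kleinberg [7] shows that three natural axioms for clustering are incompatible. Carlsson and Mémoli [3] show that full functoriality singles out single linkage, while smaller categories admit many other clustering schemes. Culbertson et al. [5] prove that there is no functorial projection onto cut metrics or tree metrics. A projection must fix every space in its image. We make no such demand, so many functors exist, and the question is how much geometry they can retain.

The closest precedent for our conclusion is due to von Luxburg et al. [9]. They show that commute distances on large random geometric graphs lose all global information. Effective resistance is one example of the monotone kernels of Section 3.1. We treat all such kernels, at the price of a higher dimension and a diameter bound in place of a limit formula. We know of no earlier result of this generality.

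Without functoriality, Bourgain [2] embeds every $n$-point metric in Hilbert space with distortion $O(\log n)$. Coester and Huang [4] study online embeddings whose distances may only decrease as points arrive. In their model the input distances between existing points stay fixed.

Our proof borrows three ideas. Newman and Rabinovich [11] build a hard graph adaptively, in response to an embedding algorithm. Laakso [8] glues copies of a space along level sets that are staggered across scales. Assouad [1] reuses one coordinate for widely separated scales. The new ingredient is a branching process that increases distances in a graph without increasing the expected squared distance in the embedding.

### 1.4 Preliminaries on Euclidean Pseudometrics

A pseudometric on a finite set is **Euclidean** if it has the form $\|A_x-A_y\|$ for vectors $A_x$ in some $\mathbb R^m$. If $d$ is Euclidean, then so is $d^\alpha$ for $0<\alpha\le1$ [12].

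Let $\rho$ be the square of a Euclidean pseudometric, and write $\rho(P,Q)$ for its mean over $P\times Q$. Then
$$\tfrac12\rho(P,P)+\tfrac12\rho(Q,Q)\le\rho(P,Q),\tag{1}$$
because the difference between the two sides is the squared distance between the centroids of $P$ and $Q$.

Throughout, $M$ is a compact connected Riemannian manifold without boundary, with geodesic distance $d_M$. A set $X\subseteq M$ is **$\delta$-dense** if every point of $M$ is within $\delta$ of $X$. It is **$\delta$-separated** if its points are at mutual distance at least $\delta$.

## 2 Embedding Functors

**Definition 2.1.** For a subcategory $\mathbf D\subseteq\mathbf{PMet}$, a **$\mathbf D$-embedding functor** is a functor $F:\mathbf D\to\mathbf{PMet}$ that is the identity on underlying sets and maps, and whose values $F(X,d)=(X,Fd)$ are Euclidean.

For $\mathbf D=\mathbf{PMet}_{bij}$, functoriality says exactly that $F$ commutes with relabeling and that $d\le d'$ implies $Fd\le Fd'$. We do not assume continuity, computability or a bound on the output dimension.

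**Definition 2.2.** The **modulus** of $F$ is
$$\omega_n(h)=\sup\{Fd(x,y): |X|=n,\ d(x,y)\le h\}.$$
We call $F$:

- **non-expansive** if $Fd\le d$ for all $d$;
- **scale-equivariant** if $F(td)=tFd$ for all $d$ and all $t>0$;
- **affine** if, for every morphism $g:(X,d)\to(X',d')$, the vectors realizing $Fd$ and $Fd'$ satisfy $\|\sum_x v_xA'_{g(x)}\|\le\|\sum_xv_xA_x\|$ whenever $\sum_x v_x=0$.

A non-expansive functor has $\omega_n(h)\le h$. For a $\mathbf{PMet}_{inj}$-embedding functor, $\omega_n(h)$ is at most the output distance on the two-point space of diameter $h$. Such a functor is therefore non-expansive as soon as it embeds two-point spaces correctly.

### 2.1 Examples

#### 2.1.1 Single Linkage Scaling ($\mathbf{PMet}$-Embedding Functor)

Let $d^*(x,y)$ be the least $r$ such that $x$ and $y$ are joined by a chain with steps of length at most $r$. Finite ultrametrics are Euclidean, so Shiebler's Single Linkage Scaling returns $d^*$ when its output dimension is large enough. This functor is non-expansive. On a $\delta$-dense subset of $M$ its output has diameter at most $2\delta$.

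#### 2.1.2 Exact Scaling ($\mathbf{PMet}_{isom}$-Embedding Functor)

Put $Fd=d$ when $d$ is Euclidean, and $Fd=d^*$ otherwise. This non-expansive functor reproduces every sample of a submanifold of Euclidean space from its chordal distances. Isometry invariance alone therefore causes no collapse.

#### 2.1.3 Resistance Scaling ($\mathbf{PMet}_{inj}$-Embedding Functor)

Give each pair of points the conductance $d^{-5}$. The energy and effective resistance are
$$E_d(f)=\sum_{\{z,z'\}}\frac{(f(z)-f(z'))^2}{d(z,z')^5},\qquad R_d(x,y)=\sup\{(f(x)-f(y))^2:E_d(f)\le1\},$$
where $0/0=0$ and $c/0=\infty$ for $c>0$.

**Proposition 1.** *Both $R_d^{1/2}$ and $R_d^{1/5}$ define $\mathbf{PMet}_{inj}$-embedding functors. The first is affine, with modulus at most $h^{5/2}$. The second is non-expansive and scale-equivariant. If $\dim M\in\{1,2\}$, $\delta$ is small, and $(X,d_M)$ is $\delta$-dense and $\delta$-separated in $M$, then*
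$$\max_{x,y\in X}R_{d_M}(x,y)\ge c_M\,\delta^5\log(1/\delta).$$

Intuitively, random walk is recurrent in these dimensions, so resistance can still distinguish far points from near ones.

## 3 Collapse of Embedding Functors

**Theorem 1.** *Let $M$ be a compact connected Riemannian manifold without boundary, of dimension at least 20. There is a constant $C=C(M)$ with the following property. For every $\mathbf{PMet}_{bij}$-embedding functor $F$, every finite $\delta$-dense set $X\subseteq M$, and every pseudometric $d\le d_M$ on $X$,*
$$\operatorname{diam}(X,Fd)\le C\,\omega_{|X|}(C\delta).$$
*In particular, if $F$ is non-expansive then $\operatorname{diam}(X,Fd)\le C^2\delta$.*

The hypothesis $d\le d_M$ covers both geodesic and chordal distances. For non-expansive $F$ we obtain two consequences:

- If $X$ is also $\delta$-separated and $d=d_M$, then $Fd\le C^2d^*$. Up to a constant factor, $F$ separates no pair of points more than Single Linkage Scaling does.
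- A set of $n$ independent samples from a density bounded away from zero is $O((\log n/n)^{1/\dim M})$-dense with probability tending to one. The output diameter obeys the same bound.

The theorem also holds for functors with output in $L_1$, since the square root of an $L_1$ metric is Euclidean. By Proposition 1 it fails in dimensions 1 and 2.

The sample $X$ may itself be Euclidean, so no inequality among its own distances can explain the collapse. The obstruction comes from other metrics on the same set that dominate $d$. We construct these from graphs.

### 3.1 Monotone Kernels on Graphs

**Definition 3.1.** A **monotone kernel** on a finite set $U$ assigns to each graph $H$ with vertex set $U$ a squared Euclidean pseudometric $\rho_H$ on $U$. We require $\rho_{H'}(\sigma u,\sigma v)\le\rho_H(u,v)$ whenever the permutation $\sigma$ sends edges of $H$ to edges of $H'$.

If a graph $G$ has at most $|U|$ vertices, we define $\rho_G$ by placing $G$ in $U$ and leaving the other vertices isolated. This does not depend on the placement, and injective graph homomorphisms do not increase $\rho$. We write $\rho_{\rm edge}$ for the value across the graph that consists of one edge.

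**Definition 3.2.** A **$(k,\ell,C_0)$-drawing** of a graph $G$ with marked vertices $x,y$ is a map $\Phi:V(G)\to\mathbb R^k$ such that:

1. $\Phi(x)=0$, $\Phi(y)=\ell e_1$, and $\|\Phi\|\le C_0\ell$;
2. adjacent vertices have images at distance at most $C_0$;
3. each half-open cube of the integer grid contains the images of at most $C_0$ vertices.

**Proposition 2.** *There are an absolute constant $C_0$ and an unbounded sequence $1=\ell_0<\ell_1<\cdots$, with $\ell_{a+1}\le2\ell_a$, for which the following holds. Let $\ell$ be a term of the sequence, and let $\rho$ be a monotone kernel on a set $U$ with $|U|\ge3\ell^9$. Then there is a graph $G$ with at most $|U|$ vertices, and with vertices $x,y$, such that*
$$\operatorname{dist}_G(x,y)\ge\ell,\qquad\rho_G(x,y)\le C_0\,\rho_{\rm edge},$$
*and $(G,x,y)$ has a $(20,\ell,C_0)$-drawing.*

Intuitively, we repeatedly replace the edges of $K_{8,8}$ by copies of the current graph. Two vertices on the same side are about twice as far apart as before, and by (1) the value of $\rho$ grows by a factor of at most $8/7$ for some such pair. This loss would compound. It comes from the diagonal terms in (1), so we replace the terminal vertices by large sets. The diagonal terms then become distances inside these sets, from which the construction can resume at a smaller scale. The scale performs a random walk with positive drift, while the value of $\rho$ is a supermartingale.

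The proposition also applies to correlation functions.

**Proposition 3.** *There are absolute constants $r,C$ with the following property. Suppose each finite graph $G$ carries a real positive semidefinite matrix $K_G$ with unit diagonal, and $K_{G'}(gx,gy)\ge K_G(x,y)$ for every injective homomorphism $g:G\to G'$. Join two points of $\mathbb Z^{20}$ when their distance is at most $r$. Then for all $p,q\in\mathbb Z^{20}$,*
$$\sup_G K_G(p,q)\ge1-C(1-K_{\rm edge}),$$
*where $G$ ranges over the finite subgraphs containing $p$ and $q$.*

Particular spin models are known to order in much lower dimension [6]. Proposition 3 uses nothing about the model except this Griffiths-type monotonicity.

### 3.2 Affine Functors

**Proposition 4.** *For affine $\mathbf{PMet}_{bij}$-embedding functors, Theorem 1 holds whenever $\dim M\ge3$.*

The affine functor $R_d^{1/2}$ violates the bound $C\omega_{|X|}(C\delta)$ in dimensions 1 and 2. So the threshold for this bound among affine functors is exactly 3.

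## 4 Scale-Equivariant Embedding Functors

Theorem 1 compares the output with the modulus of $F$. It leaves open whether a functor could draw an accurate picture and then shrink it by a factor that depends on the data. We now rule this out on flat tori for scale-equivariant functors.

Let $\mathbb T=(\mathbb Z/L\mathbb Z)^k$ carry the metric $d$ of the flat torus $(\mathbb R/L\mathbb Z)^k$. Its isometries act transitively on pairs of nearest neighbors, so $F$ gives all these pairs a common length $\lambda$.

**Theorem 2.** *Let $k\ge2$, let $L$ be a power of two, and let $F$ be a scale-equivariant $\mathbf{PMet}_{bij}$-embedding functor. Then*
$$\operatorname{diam}(\mathbb T,Fd)\le C_k\,L^{9/(k+8)}\,\lambda.$$

Since $\operatorname{diam}(\mathbb T,d)\ge L/2$, the distortion is at least $c_kL^{(k-1)/(k+8)}$ however the output is rescaled. In contrast, a product of circles embeds $\mathbb T$ in $\mathbb R^{2k}$ with distortion at most $\pi/2$. As in Kleinberg's theorem, three natural requirements are incompatible: here they are scale equivariance, functoriality and bounded distortion on flat tori.

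## 5 Discussion and Future Work

Our results are consistent with the functoriality of the objectives in [13]. They show that, for the non-expansive and scale-equivariant algorithms treated above, functoriality cannot pass from objectives to embeddings without a large loss of geometry. In clustering, restricting to injective or bijective maps leaves room for useful alternatives to single linkage. For non-expansive embeddings of manifolds of dimension at least 20, the output diameter stays at the sampling scale until we restrict to isometries.

The least dimension from which Theorem 1 holds lies between 3 and 20, and we have not determined it. Our constants are large and have not been optimized. We also do not know whether the exponent in Theorem 2 can be reduced to zero in high dimension.

## Appendix: Proofs

### A.1 Proof of Proposition 2: The Graph

**Lengths.** Put $\beta=1.95$. We will use $\beta^{2.1}>4$ and $\beta^{19}>320000$. For $a\geq 0$, let $2^e$ be the largest power of two not exceeding $\beta^a$, and let $\ell_a$ be $\beta^a$ rounded down to a multiple of $2^{e-9}$. Then $\ell_0=1$ and
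$$(1-2^{-9})\beta^a\le\ell_a\le\beta^a,\qquad \ell_a<\ell_{a+1}\le1.96\,\ell_a.\tag{2}$$
For integers $b\ge0$ put $g_b=4^{b-5}$. The rounding gives
$$\beta^a\ge4^b\ \Longrightarrow\ \ell_a\ge4^b\ \text{ and }\ \ell_a\in2g_b\mathbb Z.\tag{3}$$

**Layers.** Write $[8]=\{0,\dots,7\}$. A *height function* on a graph is a real function that changes by at most 1 along each edge. A *layer of order* $c\ge1$ consists of a height function $\psi$ with values in $[0,\ell_{c-1}]$ and a labeling $\iota$ with values in $[8]\cup\{*\}$, such that:

- $\iota(z)\ne*$ whenever $\psi(z)<\ell_c/2$;
- adjacent vertices never carry two different labels from $[8]$.

For $I\subseteq[8]$ and $l\in\{\ell_{c-1},\ell_c\}$, define the reflection
$$\psi^{I,l}(z)=\begin{cases}l-\psi(z)&\text{if }\iota(z)\in I\text{ and }\psi(z)<l/2,\\ \psi(z)&\text{otherwise.}\end{cases}$$
This is a height function with values in $[0,l]$. The only edges to check are those $zz'$ where $z$ is reflected and $z'$ is not. There $\iota(z')\in\{\iota(z),*\}$, and either case forces $\psi(z')\ge l/2$. So the new function equals $l/2+|\psi-l/2|$ at both ends.

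**States.** A *state of level* $a$ consists of:

- a graph $G$ with a height function $\varphi$ taking values in $[0,\ell_a]$;
- sets $A\subseteq\varphi^{-1}(0)$ and $B\subseteq\varphi^{-1}(\ell_a)$;
- layers $(\psi_c,\iota_c)$ of orders $c=1,\dots,a$.

We require that every $\psi_c$ vanishes on $A\cup B$. We also require that $(\iota_1,\dots,\iota_a)$ maps each of $A$ and $B$ bijectively onto a product of $a$ four-element subsets of $[8]$. The *value* of the state is $\rho_G(A,B)$.

At time 0 we take a single edge whose endpoints have heights 0 and 1. This is a state of level 0 and value $\rho_{\rm edge}$.

**Branching.** Given a state of level $a$ at time $s$, put $\gamma=\min(g_{\lfloor s/3\rfloor},\ell_a/50)$. We define a graph $G'$. Its vertices are the triples $(z,i,j)$ with $z\in V(G)$, where

- $i\in[8]$ if $\varphi(z)<\ell_a-\gamma$, and $i=*$ otherwise;
- $j\in[8]$ if $\varphi(z)>\gamma$, and $j=*$ otherwise.

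Each $(i,j)\in[8]^2$ gives an injection $z\mapsto(z,i,j)$, with entries replaced by $*$ where required. The edges of $G'$ are the images of the edges of $G$ under these 64 injections.

The projection $G'\to G$ is a graph homomorphism, and we pull back $\varphi$ and all layers along it. By (2) we have $\ell_{a+1}/2\le\ell_a-\gamma$. Hence $(\varphi,i)$ and $(\ell_a-\varphi,j)$ are both layers of order $a+1$ on $G'$.

Let $P=A\times[8]\times\{*\}$ and $Q=B\times\{*\}\times[8]$. The 64 images of $A\times B$ partition $P\times Q$. By (1) and monotonicity,
$$\tfrac12\rho_{G'}(P,P)+\tfrac12\rho_{G'}(Q,Q)\le\rho_{G'}(P,Q)\le\rho_G(A,B).\tag{4}$$

**The next state.** Toss a fair coin to choose $(S,\psi_{a+1},\iota_{a+1})$ as either $(P,\varphi,i)$ or $(Q,\ell_a-\varphi,j)$. All of $\psi_1,\dots,\psi_{a+1}$ vanish on $S$. The labels identify $S$ with the product of $a$ four-element sets and $[8]$.

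Draw $p,q\in S$ independently and uniformly. If $p=q$, the process dies and its value becomes 0. Otherwise let $c$ be the largest index with $\iota_c(p)\ne\iota_c(q)$. We define a state on $G'$ as follows.

- *Rise* ($c=a+1$). Choose uniformly a four-element set $I\subset[8]$ that contains $\iota_c(q)$ and omits $\iota_c(p)$. Put $B'=\{z\in S:\iota_c(z)\in I\}$, $A'=S\setminus B'$ and $\varphi'=\psi_c^{I,\ell_c}$. Keep all layers. The new level is $a+1$.
- *Fall* ($c\le a$). Let $A'$ and $B'$ consist of the points of $S$ that agree with $p$ and with $q$, respectively, in the labels $\iota_c,\dots,\iota_{a+1}$. Put $\varphi'=\psi_c^{\{\iota_c(q)\},\ell_{c-1}}$. Keep the first $c-1$ layers. The new level is $c-1$.

In both cases $\varphi'$ is 0 on $A'$ and equals the new length on $B'$, and the product condition holds. So the result is a state.

Conditionally on the coin, on $c$ and on $(A',B')$, the pair $(p,q)$ is uniform on $A'\times B'$. The expected new value is therefore the left side of (4). Thus the value is a nonnegative supermartingale.

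**The level.** The level changes by $+1$ with probability $7/8$, and by $-m$ with probability $\frac38 4^{-m}$ for $1\le m\le a$. The process dies with probability $\frac18 4^{-a}=\sum_{m>a}\frac38 4^{-m}$. So the level $a_s$ is a random walk, killed on becoming negative, whose increments have mean
$$\tfrac78-\tfrac38\sum_{m\ge1}m4^{-m}=\tfrac{17}{24}>0.7.$$

By the strong law of large numbers, the unkilled walk satisfies $\inf_s(a_s-0.7s)>-\infty$ almost surely. Prefixing sufficiently many rises shows that the event "$a_s\ge0.7s$ for all $s$" has a positive probability $p_0$. This is an absolute constant.

Write $\ell=\ell_{a^*}$. Stop the process when it dies, reaches level $a^*$, or has made $\lfloor a^*/0.7\rfloor$ steps. Every graph that occurs has at most $2\cdot64^{a^*/0.7}\le2\beta^{9a^*}\le3\ell^9$ vertices, so all values are defined.

With probability at least $p_0$, the process stops at a time $T$ with
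$$a_T=a^*,\qquad a_s\ge0.7s\quad(0\le s\le T).\tag{5}$$
The expected final value is at most $\rho_{\rm edge}$. Hence some run satisfies (5) and has final value at most $\rho_{\rm edge}/p_0$.

Fix this run, and let $G,\varphi,A,B$ belong to its final state. Choose $x\in A$ and $y\in B$ with $\rho_G(x,y)\le\rho_{\rm edge}/p_0$. Since $\varphi(x)=0$ and $\varphi(y)=\ell$, we have $\operatorname{dist}_G(x,y)\ge\ell$.

### A.2 Proof of Proposition 2: The Drawing

In this section $C$ denotes absolute constants. Let $\varphi_s$ be the height function at time $s$, pulled back to $G$, so that $\varphi=\varphi_T$. All these functions take values in $2^{-9}\mathbb Z$. By (3) and (5), the step from time $s$ uses $\gamma=g_{\lfloor s/3\rfloor}$.

**Claim.** *If $3b\le s\le T$, then $\varphi_s(z)\equiv\pm\varphi(z)\pmod{2g_b}$ for every vertex $z$.*

Call a level $a$ *large* if $\beta^a\ge4^b$. By (5), the levels at times $3b,\dots,T$ are large. Let $s_0\le3b$ be the earliest time such that all levels at times $s_0,\dots,T$ are large.

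Take $s_0<s\le T$. Then $\varphi_s=\psi_c^{I,\ell_{a_s}}$ for a layer of order $c$. This layer was created in the step from some time $s'<s$ with $a_{s'}=c-1$, and $\psi_c$ is $\varphi_{s'}$ or $\ell_{c-1}-\varphi_{s'}$. It had not been discarded before its use, so all levels strictly between times $s'$ and $s$ are at least $c$.

Now $c-1=a_{s-1}$ if the step to time $s$ is a rise, and $c-1=a_s$ if it is a fall. In either case $c-1$ is large, and therefore $s'\ge s_0$. By (3), $\varphi_s\equiv\pm\varphi_{s'}$ pointwise. Induction gives $\varphi_s\equiv\pm\varphi_{s_0}$ for all $s\ge s_0$, which proves the claim.

**Codes.** A vertex $z$ consists of an endpoint of the initial edge and two labels for each step. It is still determined if we replace each $*$ by 0, because the earlier entries determine whether a label is $*$.

For $3b<T$, let $\Lambda_b(z)\in\{0,\dots,2^{18}-1\}$ encode in base 8 the at most six labels from the steps $s$ with $\lfloor s/3\rfloor=b$. Only such indices $b$ are used below. Put
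$$w_b(z)=\operatorname{dist}\big(\varphi(z),\ g_b+2g_b\mathbb Z\big)\in[0,g_b].$$
These functions have two properties.

- **(a)** If $\Lambda_b$ differs at the two ends of an edge, then $w_b\le1$ at both ends. Indeed, some label from a step $s$ with $\lfloor s/3\rfloor=b$ is $*$ at exactly one end. Both values of $\varphi_s$ are then within 1 of $g_b$, or both are within 1 of $\ell_{a_s}-g_b$. Now apply (3) and the claim.
- **(b)** If $b<b'$, then $w_b+w_{b'}\ge g_b$. This holds because $g_{b'}+2g_{b'}\mathbb Z\subseteq2g_b\mathbb Z$.

**Coordinates.** Fix a 2-Lipschitz function $\theta:\mathbb R\to[0,1]$ that equals 1 on $[3/2,6]$ and vanishes outside $(1,8)$. For an integer $t\ge0$, call $b$ *active at scale $t$* at a vertex if $\theta(w_b/4^t)\ne0$ there.

An active index has $g_b>4^t$, so $b\ge t+6$. If $b<b'$ are both active, then (b) gives $g_b<16\cdot4^t$, so $b=t+6$. Thus at each vertex at most one index $b>t+6$ is active. Define
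$$u_{2t}=\theta(w_{t+6}/4^t)\,\Lambda_{t+6},\qquad u_{2t+1}=\sum_{b>t+6}\theta(w_b/4^t)\,\Lambda_b,$$
where terms with unused indices are zero. Each $u_\nu$ takes values in $[0,2^{18}-1]$. For $r=0,\dots,18$ put
$$f_r=\sum_{\nu\equiv r\ (\mathrm{mod}\ 19)}\beta^\nu u_\nu,\qquad f=(f_0,\dots,f_{18}).$$

If $b$ is active at one end of an edge, then $w_b>1$ there, and $\Lambda_b$ agrees at both ends by (a). So $u_\nu$ changes by at most $C2^{-\nu}$ along each edge. Since $\beta<2$, the map $f$ changes by at most $C$ along each edge. Also $u_{2t}=u_{2t+1}=0$ unless $4^t<g_b\le\ell$ for some $b$, so $\|f\|\le C\ell$.

**Separation.** Suppose $\varphi(z)=\varphi(z')$, so that each $w_b$ agrees at $z$ and $z'$. Suppose also that $\Lambda_b(z)\ne\Lambda_b(z')$ for some $b$ with $w_b\ge3/2$. Choose such a $b$ with $w_b$ maximal, and choose $t\ge0$ with $w_b/4^t\in[3/2,6]$. Let $\nu\in\{2t,2t+1\}$ be the index whose formula contains $b$.

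Then $|u_\nu(z)-u_\nu(z')|\ge1$. The functions $u_{\nu+19},u_{\nu+38},\dots$ agree at $z$ and $z'$, since their active indices $b'$ have $w_{b'}>w_b$. For $r\equiv\nu \pmod{19}$ we obtain
$$|f_r(z)-f_r(z')|\ge\beta^\nu\Big(1-\frac{2^{18}-1}{\beta^{19}-1}\Big)\ge\frac16.$$

Consequently, vertices whose images under $(\varphi,f)$ lie in a set of diameter less than $2^{-9}$ share their height. They also share every code $\Lambda_b$ with $w_b\ge3/2$. By (b), all but the largest of the remaining indices satisfy $g_b<3$, so at most seven indices remain. The number of such vertices is therefore at most $2\cdot2^{18\cdot7}$. It follows that every unit ball in $\mathbb R^{20}$ contains the images of at most $C$ vertices.

Finally, define
$$\Phi(z)=\Big(\varphi(z),\ f(z)-f(x)-\frac{\varphi(z)}{\ell}\big(f(y)-f(x)\big)\Big).$$
This is $(\varphi,f)$ followed by a translation and a shear. The shear and its inverse have norm at most $C$. Since $\Phi(x)=0$ and $\Phi(y)=\ell e_1$, the map $\Phi$ is a $(20,\ell,C_0)$-drawing for an absolute constant $C_0\ge1/p_0$. ∎

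### A.3 Proofs of Theorem 1 and Propositions 3 and 4

**Lemma.** *Given $M$ and $C_0$, there are constants $r_0,\kappa,C_1>0$ with the following property. Let $X\subseteq M$ be $\delta$-dense, let $\ell\ge1$, and let $p,q\in X$ satisfy*
$$\kappa\delta\ell\le d_M(p,q)\le\min(2\kappa\delta\ell,\ r_0).$$
*If $(G,x,y)$ has a $(k,\ell,C_0)$-drawing with $k\le\dim M$, then there is an injection $V(G)\to X$ that sends $x$ to $p$, sends $y$ to $q$, and sends adjacent vertices to points within $C_1\delta$ of each other.*

*Proof.* Adding zero coordinates, we may assume $k=\dim M$. By compactness, choose $r_0$ so that each exponential map is a 2-bi-Lipschitz map from the ball of radius $2(C_0+\sqrt k)r_0$ onto the corresponding ball in $M$.

Put $t=d_M(p,q)/\ell\in[\kappa\delta,2\kappa\delta]$. Take normal coordinates at $p$ in which $q=t\ell e_1$. Each grid cube $Q$ that meets the drawing determines a cell $\exp_p(tQ)$, and these cells are disjoint.

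If $\kappa$ is large enough, each cell contains at least $C_0$ disjoint closed $\delta$-balls, and hence at least $C_0$ points of $X$. Send the vertices drawn in $Q$ to distinct sample points in its cell, with $x\mapsto p$ and $y\mapsto q$. Adjacent vertices land within $2t(C_0+2\sqrt k)$ of each other. ∎

**Proof of Theorem 1.** We may assume that $\delta$ is small in terms of $M$, since otherwise we can choose $C$ with $C\delta\ge\operatorname{diam}M$. Put $n=|X|$ and $h=\max(C_1,\kappa)\delta$. For a graph $H$ on $X$ define
$$d_H=\min\big(h\operatorname{dist}_H,\ \operatorname{diam}M\big),\qquad\rho_H=(Fd_H)^2.$$
By functoriality, $\rho$ is a monotone kernel on $X$, and $\rho_{\rm edge}\le\omega_n(h)^2$.

Take $p,q\in X$ with $d_M(p,q)\le r_0$. If $d_M(p,q)\le\kappa\delta$, then $Fd(p,q)\le\omega_n(h)$. Otherwise choose $\ell=\ell_a$ with $\kappa\delta\ell\le d_M(p,q)\le2\kappa\delta\ell$. A volume bound gives $n\ge c_M\delta^{-20}$, so $n\ge3\ell^9$ for small $\delta$.

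Apply Proposition 2, and then the Lemma. We obtain a graph $H$ on $X$ whose edges have $d_M$-length at most $h$, with $\rho_H(p,q)\le C_0\omega_n(h)^2$. Since $d\le d_M\le d_H$, functoriality gives
$$Fd(p,q)\le Fd_H(p,q)\le\sqrt{C_0}\,\omega_n(h).$$
For $\delta\le r_0/4$, any two points of $X$ are joined by a chain in $X$ of at most $C(M)$ steps, each of length at most $r_0$. The triangle inequality completes the proof. ∎

**Proof of Proposition 3.** The functions $2-2K_G$ form a monotone kernel on every finite set, with $\rho_{\rm edge}\le2-2K_{\rm edge}$. The proof of the Lemma applies to $M=\mathbb R^{20}$ and $X=\mathbb Z^{20}$, with $\delta=3$ and $r_0=\infty$. Put $r=3\max(C_1,\kappa)$.

If $0<\|p-q\|\le r$, then $pq$ is an edge and the bound is immediate. If $\|p-q\|>r$, the Lemma places a graph from Proposition 2 in the lattice with $x\mapsto p$ and $y\mapsto q$. Its added isolated vertices can go to any unused sites. This finite subgraph satisfies $1-K_G(p,q)\le C_0(1-K_{\rm edge})$. ∎

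**Proof of Proposition 4.** Let $G$ be the nearest-neighbor graph on $\{0,\dots,\ell\}^3$, with $x=0$ and $y=\ell e_1$. The inclusion into $\mathbb R^3$ is a $(3,\ell,2)$-drawing. Effective resistances in three-dimensional cubes are bounded by an absolute constant [10, Chapter 2]. So there is a unit flow $J$ from $x$ to $y$ with $\sum_eJ_e^2\le C$.

Proceed as in the proof of Theorem 1, with $\ell$ an integer, and place $G$ in $X$ by the Lemma. Split its edges into six matchings, and let $H$ be one of them.

Exchanging the ends of one edge of $H$ is an isometry of $d_H$, and hence of $Fd_H$. Every other point is therefore equidistant from those two ends in $Fd_H$. It follows that the edge vectors of $H$ in a realization of $Fd_H$ are mutually orthogonal. Each has length at most $\omega_n(h)$.

Since $d\le d_H$ and $F$ is affine, vectors $A_z$ realizing $Fd$ satisfy
$$\Big\|\sum_{uv\in H}J_{uv}(A_u-A_v)\Big\|\le\sqrt C\,\omega_n(h).$$
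The six sums add up to $A_p-A_q$, so $Fd(p,q)\le6\sqrt C\,\omega_n(h)$. We finish by chaining as before. ∎

### A.4 Proof of Theorem 2

Constants in this section depend only on $k$. Let $m$ be the least power of two with $m^{k+8}\ge3(2L)^9$. It suffices to prove $\operatorname{diam}(\mathbb T,Fd)\le Cm\lambda$.

If $m>L/4$, this follows from the triangle inequality. Otherwise $b=L/m$ is an even integer. Put $U=\{0,\dots,m-1\}^{k-1}$, so that $|U|\ge3(2b)^9$.

**A monotone kernel.** Each point of $\mathbb T$ has a unique expression $(t,bu+p)$ with $t\in\mathbb Z/L\mathbb Z$, $u\in U$ and $p\in\{0,\dots,b-1\}^{k-1}$. Put $\chi(p)=\min_i\min(p_i,b-p_i)$. For a function $\eta:U\to[0,1/2]$ and a permutation $\sigma$ of $U$, define a bijection of $\mathbb T$ by
$$\pi_{\eta,\sigma}(t,\ bu+p)=\big(t+\lfloor2m\,\eta(u)\chi(p)\rfloor,\ \ mp+\sigma(u)\big).$$

For a graph $H$ on $U$, call $\eta$ *admissible* if it changes by at most $1/b$ along each edge. Define the metric
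$$d_H(z,z')=\max_{\eta\text{ admissible},\ \sigma}d(\pi_{\eta,\sigma}z,\ \pi_{\eta,\sigma}z').$$
Put $p^*=(b/2,\dots,b/2)$, $z_u=(0,bu+p^*)$ and $\rho_H(u,v)=Fd_H(z_u,z_v)^2$.

Suppose a permutation $g$ of $U$ sends edges of $H$ to edges of $H'$. Let $\tilde g(t,bu+p)=(t,b\,g(u)+p)$. Then $\pi_{\eta,\sigma}\circ\tilde g=\pi_{\eta\circ g,\sigma\circ g}$, and $\eta\circ g$ is admissible for $H$ whenever $\eta$ is admissible for $H'$. So $\tilde g:(\mathbb T,d_H)\to(\mathbb T,d_{H'})$ is a non-expansive bijection. Hence $\rho$ is a monotone kernel.

**Its value on an edge.** Each $\pi_{\eta,\sigma}$ sends nearest neighbors to points at distance $O(m)$. Indeed, if the two points share $u$, then $\chi$ changes by at most 1. If they do not, then $\chi\le1$ at both, and $mp$ changes by $\pm m$ modulo $L$ in one coordinate.

Also, $\pi_{\eta,\sigma}z_u=(\lfloor L\eta(u)\rfloor,\ mp^*+\sigma(u))$. Therefore there is a constant $C_2$ with
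$$d_H\le C_2m\,d,\qquad d_H(z_u,z_v)\le C_2m\quad\text{for every edge }uv\text{ of }H.$$

Fix an edge $uv$. Let $z'=z_u+e_1$, and let $\tau$ be the transposition of $z'$ and $z_v$. It moves each point by at most $2C_2m$ in $d_H$. Distinct points have $d\ge1$, so
$$\tau:(\mathbb T,5C_2m\,d)\to(\mathbb T,d_H)$$
is a non-expansive bijection. It sends the neighboring pair $(z_u,z')$ to $(z_u,z_v)$. Scale equivariance now gives $\rho_{\rm edge}\le(5C_2m\lambda)^2$.

**Conclusion.** Apply Proposition 2 with $b\le\ell\le2b$. We get a graph $H$ on $U$ and vertices $x,y$ with $\operatorname{dist}_H(x,y)\ge b$ and $Fd_H(z_x,z_y)\le Cm\lambda$.

For an integer $0\le s\le L/2$, the function
$$\eta(u)=\frac sL\min\big(\operatorname{dist}_H(x,u)/b,\ 1\big)$$
is admissible. Since $\pi_{\eta,\mathrm{id}}:(\mathbb T,d_H)\to(\mathbb T,d)$ is a non-expansive bijection,
$$Fd\big((0,mp^*+x),\ (s,mp^*+y)\big)\le Cm\lambda.$$
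The points $mp^*+x$ and $mp^*+y$ are joined by at most $km$ unit steps. By translation invariance, $Fd(0,se_1)\le(C+k)m\lambda$. By symmetry the same bound holds for every displacement along every axis. Summing over the $k$ axes bounds the diameter. ∎

### A.5 Proof of Proposition 1

On vectors $v$ with $\sum_xv_x=0$, put $\|v\|_d=\sup\{\langle v,f\rangle:E_d(f)\le1\}$. This is a Hilbert seminorm, and $R_d(x,y)^{1/2}=\|e_x-e_y\|_d$.

If $g:(X,d)\to(X',d')$ is a non-expansive injection, then $E_d(f\circ g)\le E_{d'}(f)$. Hence $\|g_*v\|_{d'}\le\|v\|_d$, and $R_d^{1/2}$ is an affine embedding functor. By Schoenberg's theorem, its power $R_d^{1/5}$ is also Euclidean. The remaining general claims follow from $R_d\le d^5$ and $R_{td}=t^5R_d$.

Now let $d=d_M$ on a $\delta$-dense, $\delta$-separated set $X$, with $\dim M\le2$. A ball of radius $r\ge\delta$ contains at most $C(r/\delta)^2$ points of $X$. Fix $x\in X$ and put $f(z)=\log(\delta+d(x,z))$. If $z$ is at least as close to $x$ as $z'$ is, then $|f(z)-f(z')|\le d(z,z')/(\delta+d(x,z))$. Summing over dyadic annuli gives
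$$E_d(f)\le\sum_z\frac{1}{(\delta+d(x,z))^2}\sum_{z'\ne z}\frac1{d(z,z')^3}\le C\delta^{-5}\log(1/\delta).$$
For small $\delta$, some $y\in X$ has $d(x,y)\ge\operatorname{diam}M/4$, so $f(y)-f(x)\ge\frac12\log(1/\delta)$. Therefore $R_d(x,y)\ge c_M\delta^5\log(1/\delta)$. ∎

## References

[1] P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France* 111, 1983.

[2] J. Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel J. Math.* 52, 1985.

[3] G. Carlsson and F. Mémoli. Classifying clustering schemes. *Found. Comput. Math.* 13, 2013.

[4] C. Coester and Y. Huang. Online monotone metric embeddings. arXiv:2604.27059.

[5] J. Culbertson, D. P. Guralnik and P. F. Stiller. Functorial hierarchical clustering with overlaps. arXiv:1609.02513.

[6] J. Fröhlich, B. Simon and T. Spencer. Infrared bounds, phase transitions and continuous symmetry breaking. *Comm. Math. Phys.* 50, 1976.

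[7] J. Kleinberg. An impossibility theorem for clustering. *Advances in Neural Information Processing Systems* 15, 2002.

[8] T. J. Laakso. Ahlfors $Q$-regular spaces with arbitrary $Q>1$ admitting weak Poincaré inequality. *Geom. Funct. Anal.* 10, 2000.

[9] U. von Luxburg, A. Radl and M. Hein. Hitting and commute times in large graphs are often misleading. arXiv:1003.1266.

[10] R. Lyons and Y. Peres. *Probability on Trees and Networks.* Cambridge University Press, 2016.

[11] I. Newman and Y. Rabinovich. Online embedding of metrics. arXiv:2303.15945.

[12] I. J. Schoenberg. Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.* 44, 1938.

[13] D. Shiebler. Functorial manifold learning. arXiv:2011.07435.
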